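# What function values are worth in nonconvex optimization under local smoothness, including a $\widetilde\Theta(K^{1/3}\epsilon^{-1})$ bound for second-order methods that never use them

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the $p$th derivative of an objective is $L$-Lipschitz and its initial gap is $\Delta$, derivatives alone yield a gradient of norm at most $\epsilon$ in $\mathcal O(N)$ evaluations, where $N=L^{1/p}\Delta\epsilon^{-(p+1)/p}$. In high dimension, function values cannot improve this bound. We show that they matter greatly once smoothness is measured locally, and determine by how much.

We attach to each problem a local version $K\le N$ of the bound, obtained by integration over the levels of the objective. With exact function values, $\widetilde{\mathcal O}(K)$ evaluations suffice. Without them, the optimal number is $\widetilde\Theta(K^{1/(p+1)}N^{p/(p+1)})$. With exact derivatives and function values subject to arbitrary errors of size at most $\xi$, it is, for $p\ge2$,
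$$\widetilde\Theta\Big(K\min\big[1+N\xi/\Delta,\;N/K\big]^{p/(p+1)}\Big).$$
The upper bounds are deterministic, dimension-free and valid for all $p\ge1$. The lower bounds require $K\ge C_p\log(2N)$. For $p\ge2$ they cover all randomized algorithms and use dimension $\mathcal O(K)$. For $p=1$ they cover only deterministic algorithms without function values.

**Keywords:** nonconvex optimization, objective-function-free optimization (OFFO), evaluation complexity, local smoothness, noisy function values.

## 1 Introduction

This paper asks what an optimization method loses by not evaluating its objective. Gratton, Jerad and Toint [1] proved that an objective-function-free (OFFO) regularization method attains the $\mathcal O(\epsilon^{-(p+1)/p})$ bound of its standard counterpart [3]. This order is optimal for all algorithms [4], which suggests that function values are superfluous.

Two observations in [1] point the other way. First, without noise, the standard method is clearly the better one in the experiments. Second, the OFFO method relies on a local estimate of the Lipschitz constant for its practical performance, yet can diverge when driven by that estimate alone. Can a method without function values adapt to local smoothness as well as one that tests for decrease? For convex problems, gradients are enough for such adaptation [5].

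A related question concerns noise. OFFO methods are motivated in [1, 2] by the high accuracy that standard analyses, such as [6], demand of function values. Is this accuracy needed, and what are less accurate values worth?

We answer both questions, up to logarithmic factors, for $p\ge2$. The classical bound is $N=\Delta/\delta$, where $\delta=(\epsilon^{p+1}/L)^{1/p}$ is the order of the decrease guaranteed per step. Replacing $\delta$ by a local quantity gives a number $K\le N$, defined in Section 2. For $K\ge C_p\log(2N)$, the optimal evaluation counts are as follows.

| Error $\xi$ in the function values | Evaluations, up to powers of $\log N$ |
|---|---|
| $\xi\le\delta$ | $K$ |
| $\delta\le\xi\le\Delta/K$ | $K(\xi/\delta)^{p/(p+1)}$ |
| $\xi\ge\Delta/K$, or no values | $K^{1/(p+1)}N^{p/(p+1)}$ |

Deterministic algorithms attain these counts, and randomized algorithms cannot improve them. For $p=1$ we prove all the upper bounds, and the lower bound for deterministic OFFO methods.

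The closest earlier results concern low dimension. Chewi, Bubeck and Salim [7] showed that function values help exponentially for univariate problems with $p=1$. Zhou and Suzuki [8] extended this to all $p$; see [9] for the plane and [10] for nonsmooth problems. The univariate $\Omega(\epsilon^{-1})$ bound of [7, 8] corresponds to the endpoint $K\asymp\log N$ of our last row. Their fast algorithms use bisection and are specific to one variable. To our knowledge, neither a dimension-free trade-off in terms of local difficulty nor its dependence on $\xi$ has been established before.

Smoothness conditions that depend on the gradient or on the level of the objective appear in [11, 12, 13, 14], and a region-by-region complexity analysis in [15]. Our proofs borrow three further ideas:

- We hide increases of the objective between evaluation points, as in [7, 8].
- We reveal random directions one at a time, as in [16, 4], with smooth progress indicators in the spirit of [17].
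- We order the step sizes by the universal-tree recursion used for parity games [18, 19].

Section 2 defines $K$ and the OFFO algorithm. Section 3 bounds its complexity and proves sharpness among deterministic methods. Section 4 treats noisy values and randomized methods, and Section 5 concludes. The main lower-bound construction is in the appendix.

## 2 A locally adaptive OFFO algorithm

Given $f:\mathbb R^n\to\mathbb R$, $x_0$ and $\epsilon>0$, we seek $x$ with $\|g(x)\|\le\epsilon$, where $g=\nabla f$. Norms are Euclidean or the induced tensor norms.

**AS.1** $f\in C^p(\mathbb R^n)$, with $p\ge1$.

**AS.2** $f\ge f_{\rm low}$ on $\mathbb R^n$, and $f(x_0)-f_{\rm low}\le\Delta$.

**AS.3** $\nabla^pf$ is $L$-Lipschitz on $\mathbb R^n$.

Set $\delta=(\epsilon^{p+1}/L)^{1/p}$ and $N=\Delta/\delta$. The standard theory associates a decrease of order $w=(G^{p+1}/\Lambda)^{1/p}$ with a gradient norm $G$ and a Lipschitz constant $\Lambda$. Our last assumption localizes this relation.

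A *descent arc* from $x$ is a $C^1$ unit-speed curve $\gamma:[0,\ell]\to\mathbb R^n$ with $\gamma(0)=x$ and $g(\gamma)^T\gamma'\le-\frac12\|g(\gamma)\|$.

**AS.4** There is a 1-Lipschitz function $w:[f_{\rm low},f(x_0)]\to[\delta,\infty)$ with
$$\int_{f_{\rm low}}^{f(x_0)}\frac{dt}{w(t)}\le K \tag{2.1}$$
and the following property. Let $f(x)\le f(x_0)$, $\|g(x)\|>\epsilon$ and $\omega=w(f(x))$. Then every descent arc from $x$ with $\ell\le\omega/\|g(x)\|$ and $f(\gamma(\ell))\ge f(x)-\omega$ satisfies
$$\|\nabla^pf(\gamma(\ell))-\nabla^pf(x)\|\le\frac{\|g(x)\|^{p+1}}{\omega^p}\,\ell. \tag{2.2}$$

Note that
$$\text{AS.3 implies (2.2) whenever }L\omega^p\le\|g(x)\|^{p+1}. \tag{2.3}$$
Thus $w\equiv\delta$ and $K=N$ are always admissible: AS.4 excludes no problem and only grades their difficulty. A level contributes little to $K$ if, at each of its points, the objective is either locally very smooth or steep. The algorithms are not given $w$.

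Replacing $f$ by $f(x_0+x\delta/\epsilon)/\delta$ leaves $K$ and $N$ unchanged and gives
$$\epsilon=L=\delta=1,\qquad \Delta=N,\qquad x_0=0. \tag{2.4}$$
We state the algorithms and theorems in these units. For $1\le K\le N$, let $\mathcal F(K,N)$ be the class of problems, in any dimension, that satisfy AS.1–AS.4 and (2.4).

An *evaluation* returns $\nabla^1f(x),\dots,\nabla^pf(x)$. An algorithm succeeds when it evaluates a point with $\|g(x)\|\le\epsilon$.

### 2.1 Moves

Let $T_x(s)=\sum_{i=1}^p\nabla^if(x)[s]^i/i!$. The basic operation spends a prescribed amount of model decrease.

> **Algorithm 2.1: Move of size $r$ from $x$**
>
> **Step 0: Initialization.** Set $\eta=r/128$. Let $G$ be the least power of two with $G\ge\max[2,r]$.
>
> **Step 1: Step calculation.** Follow the curve $s'=-\nabla T_x(s)/\|\nabla T_x(s)\|$ from $s=0$. Stop at its first point, possibly $0$, where $T_x(s)=-\eta$ or $\|\nabla T_x(s)\|\le G/4$.
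>
> **Step 2: Updates.** Replace $(\eta,x,G)$ by $(\eta+T_x(s),\,x+s,\,G/2)$ and evaluate at the new $x$. If $\|g(x)\|\le1$, terminate the whole run.
>
> **Step 3: Exit test.** If $\eta=0$ or $G=1$, return $x^+=x$. Otherwise go to Step 1.

The curve in Step 1 has length at most $4\eta/G$ and requires no evaluation. A move uses at most $\log_2(2\max[1,r])$ evaluations.

### 2.2 The schedule

For an integer $a\ge1$ and $j\ge0$, set
$$B=(2a)^{(p+1)/p},\qquad r_j=\tfrac12B^{j/(p+1)},\qquad n_j=\lceil192B\rceil(2a)^j.$$
Let $S(j,0)$ be the list of $n_j$ moves of size $r_j$, and let $S(-1,i)$ be empty. For $j\ge0$ and $i\ge1$, define by concatenation
$$S(j,i)=S(j,i-1)\;S(j-1,i)\;S(j,i-1). \tag{2.5}$$

> **Algorithm 2.2: Scheduled OFFO method of degree $p$ (SOFFO$p$)**
>
> **Step 0: Initialization.** A starting point and $a$ are given. Evaluate at the starting point and terminate if $\|g\|\le1$. Set $j=0$.
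>
> **Step 1: Moves.** Perform the moves of $S(j,a)$, each from the end point of the preceding one.
>
> **Step 2: Update.** Increase $j$ by one and go to Step 1.

Every move is accepted, and the sizes are fixed in advance.

## 3 Evaluation complexity for the SOFFO$p$ algorithm

The lemmas of this section assume AS.1–AS.4 and (2.4). We first examine one pass through Step 1 of Algorithm 2.1.

**Lemma 3.1.** *Suppose that $f(x)\le f(x_0)$, $\|g(x)\|>1$ and $64\eta\le w(f(x))$. Suppose also that $\|g(x)\|\le G$ or $G\ge\max[1,64\eta]$. Then*
$$\|g(x+s)-\nabla T_x(s)\|\le G/16,\qquad \tfrac43T_x(s)\le f(x+s)-f(x)\le\tfrac23T_x(s).$$

**Proof.** We may assume that the curve $s(\cdot)$ has length $\ell>0$. Put $\gamma=x+s(\cdot)$ and $e(\tau)=\|g(\gamma(\tau))-\nabla T_x(s(\tau))\|$. Let $[0,\tau_1]\subseteq[0,\ell]$ be the longest initial interval on which $e\le G/12$.

On this interval $e\le\|\nabla T_x\|/3$. Hence $\gamma$ is a descent arc, and the slope of $f\circ\gamma$ lies between $2/3$ and $4/3$ times that of $T_x\circ s$. In particular, $f$ falls by at most $4\eta/3$. It follows that
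$$\|\nabla^pf(\gamma(\tau))-\nabla^pf(x)\|\le G^{p+1}(64\eta)^{-p}\,\tau\qquad(\tau\le\tau_1),$$
by AS.4 if $\|g(x)\|\le G$, and by AS.3 in the other case. Integrating $p-1$ times along $\gamma$ and using $\tau\le4\eta/G$ gives
$$e(\tau)\le G^{p+1}(64\eta)^{-p}\tau^p/p!\le G/16.$$
By continuity $\tau_1=\ell$, and both conclusions follow. $\square$

A move therefore does bounded harm, and makes progress when its size suits the current level.

**Lemma 3.2.** *Suppose that a move of size $r$ starts from $x$, with $\|g(x)\|>1$, and does not terminate the run. Then $f(x^+)\le f(x)+r^{p+1}$. If moreover $f(x)\le f(x_0)$ and $r\le w(f(x))$, then $f(x^+)\le f(x)-r/192$.*

**Proof.** By AS.3 and $T_x(s)\le0$, a pass increases $f$ by at most $(r/(32G))^{p+1}$. Summing over $G=2,4,\dots$ gives the first bound.

For the second, we show inductively that Lemma 3.1 applies to every pass. The preceding passes have lowered $f$ by an amount between $0$ and $\frac43\cdot\frac r{128}$, so $w\ge r/2\ge64\eta$ at the current level. The first pass has $G\ge\max[1,64\eta]$. A pass that leaves $\eta>0$ ends with gradient norm at most $G/4+G/16<G/2$, which is what the next pass needs. If the new $G$ equals $1$, this bound terminates the run.

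The move must therefore return with $\eta=0$, having lowered $f$ by at least $\frac23\cdot\frac r{128}$. $\square$

Call a level $c\in[f_{\rm low},f(x_0)]$ a *$j$-barrier* if $w(c)\ge B^j$. Every level is a $0$-barrier. Barriers protect earlier progress, although the algorithm never observes them.

**Lemma 3.3.** *If $c$ is a $j$-barrier and $f(x)\le c$, then a move of size $r_i$ with $i\le j$ terminates the run or gives $f(x^+)\le c$.*

**Proof.** If $f(x)\le c-B^j/2$, use the first part of Lemma 3.2 and $r_i^{p+1}\le B^j/2$. Otherwise $w(f(x))\ge B^j/2\ge r_i$, and the second part applies. $\square$

Define the measures
$$\mu(dt)=\frac{dt}{w(t)},\qquad \mu_j(dt)=\frac{dt}{\min[w(t),B^{j+1}]}.$$
A list of moves *reaches* $b$ if it terminates the run, or if $f\le b$ at its starting point or after one of its moves.

**Lemma 3.4.** *Let $c$ be a $j$-barrier and $b\in[f_{\rm low},c]$, with $\mu_j([b,c])\le2^{i-1}$. From any point with $f\le c$, the list $S(j,i)$ reaches $b$.*

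**Proof.** We use induction on $i+j$.

If $i=0$, then $c-b\le B^{j+1}/2$. Since $|(\log w)'|\le1/w$ almost everywhere, we also have $w\ge e^{-1/2}B^j\ge r_j$ on $[b,c]$. Each move started in $(b,c]$ thus gains at least $r_j/192$, and $n_jr_j/192\ge B^{j+1}/2$.

Now let $i\ge1$, and let $z$ split $[b,c]$ into two parts of equal $\mu_j$-measure. Let $c_1$ be the lowest $j$-barrier in $[z,c]$. Let $c_2$ be the highest $j$-barrier in $[b,z]$, or $b$ if there is none.

The first block of (2.5) reaches $c_1$ by induction. By Lemma 3.3 it also ends at or below $c_1$.

If $c_2<c_1$, then $j\ge1$ and $w<B^j$ on $(c_2,c_1)$, so $\mu_{j-1}=\mu_j$ there. Since $c_1$ is a $(j-1)$-barrier, the middle block reaches $c_2$. This is trivially true if $c_2=c_1$.

If $c_2=b$ we are done. Otherwise $c_2$ is a $j$-barrier, so the last block starts at or below $c_2$ and reaches $b$ by induction. $\square$

For $\rho\ge1$, let $h\ge0$ be the least integer with $B^{h+1}\ge\rho$. We call $S(0,a)\cdots S(h,a)$ the *$(a,\rho)$-sweep*.

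**Lemma 3.5.** *The $(a,\rho)$-sweep uses $\mathcal O(2^aa^2\rho^{p/(p+1)}\log(2\rho))$ evaluations. Started at a level $c\le f(x_0)$, it reaches every $b\in[f_{\rm low},c]$ such that*
$$\mu([b,c])+(c-b)/\rho\le2^{a-1}. \tag{3.1}$$

**Proof.** Write the length of $S(j,i)$ as $2^it_{j,i}$. Then $t_{j,0}=n_j$ and $t_{j,i}=t_{j,i-1}+t_{j-1,i}$. Since $n_j=2an_{j-1}$, induction on $j$ gives $t_{j,i}\le2n_j$ for $i\le a$. The sweep therefore has at most $2^{a+2}n_h$ moves. The cost bound follows from $B\le4a^2$, $r_h\le B^h\le\rho$ and $(2a)^h=B^{hp/(p+1)}$.

Condition (3.1) gives $\mu_h([b,c])\le2^{a-1}$. Put $c_0=c$, and suppose that $S(j,a)$ starts at or below a $j$-barrier $c_j\in[b,c]$. If $j=h$, Lemma 3.4 finishes the proof.

If $j<h$, let $c_{j+1}$ be the highest $(j+1)$-barrier in $[b,c_j]$, or $b$ if there is none. On $(c_{j+1},c_j)$ we have $\mu_j=\mu_h$, so $S(j,a)$ reaches $c_{j+1}$. Either $c_{j+1}=b$, or Lemma 3.3 lets us repeat the argument with $j+1$. $\square$

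**Theorem 3.6.** *Let $p\ge1$ and $a=\lceil\log_2(4K)\rceil$. On every problem in $\mathcal F(K,N)$, the SOFFO$p$ algorithm succeeds within*
$$\mathcal O\Big(K^{\frac1{p+1}}N^{\frac p{p+1}}\log^2(2K)\log(2N/K)\Big)$$
*evaluations. The implied constant is absolute.*

**Proof.** Apply Lemma 3.5 with $\rho=N/K$, $c=f(x_0)$ and $b=f_{\rm low}$. The left side of (3.1) is at most $2K$. A point with $f\le f_{\rm low}$ has zero gradient, so reaching $b$ means termination. $\square$

In the original units, this reads as follows.

**Corollary 3.7.** *Under AS.1–AS.4 with $1\le K\le N$, the SOFFO$p$ algorithm needs $\widetilde{\mathcal O}\big((KL\Delta^p)^{1/(p+1)}\epsilon^{-1}\big)$ evaluations. For $L=\Delta=1$, this is $\widetilde{\mathcal O}(K^{1/2}\epsilon^{-1})$ when $p=1$ and $\widetilde{\mathcal O}(K^{1/3}\epsilon^{-1})$ when $p=2$.*

The algorithm uses $L$ and $K$, but not $\Delta$. If they are unknown, one can interleave copies indexed by $a$ and by a guess $2^i$ for $L$. Giving each copy a share of the evaluations proportional to $a^{-2}(1+|i|)^{-2}$ costs a factor $\mathcal O(\log^2(2K)(1+|\log L|)^2)$.

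No deterministic OFFO method does substantially better, even in one variable.

**Theorem 3.8.** *For each $p\ge1$ there are $c_p,C_p>0$ with the following property. If $C_p\log(2N)\le K\le N$, every deterministic OFFO algorithm needs at least*
$$c_p\,K^{\frac1{p+1}}N^{\frac p{p+1}}/\log(2N)$$
*evaluations on some univariate problem in $\mathcal F(K,N)$.*

**Proof.** We build the problem in other units and then rescale it. Fix integers $m\ge1$ and $M\ge2$, and put $\epsilon=1/(2M)$.

Answer the first $mM$ queries with $f'=-1/M$ and zero higher derivatives. For some $\theta\in\{0,\dots,M-1\}$, at most $m$ of these queries lie in the intervals $I_k=(\theta+kM,\theta+kM+1)$, $k\ge0$.

As in [8], let $q$ rise from $0$ to $1$ on $[0,1]$, with $q'(\zeta)$ proportional to $\zeta^p(1-\zeta)^p$, and let it be constant on either side. Define
$$f(x)=-\frac xM+\sum_{k\,:\,I_k\text{ contains no query}}q(x-\theta-kM).$$
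This function reproduces all $mM$ answers, so none of those queries succeeds. It satisfies $f(0)=0$ and $f\ge-m-1$, and its constant $L$ depends only on $p$.

At the ends of each $I_k$, the value of $f$ lies in $\mathcal R=\mathbb Z-\{\theta/M,(\theta+1)/M\}$. Set
$$w(t)=\max[\delta,\;c\operatorname{dist}(t,\mathcal R)] \tag{3.2}$$
with a small constant $c\in(0,1)$. The integral in (2.1) is $\mathcal O(m\log M)$. To check (2.2), let $|f'(x)|>\epsilon$ and $\lambda=\operatorname{dist}(f(x),\mathcal R)$. By (2.3) we may assume $w(f(x))=c\lambda$.

Suppose that $x$ lies in an interval $I_k$ used in the sum, at distance $s$ from its nearer end. There $q'\le3|f'(x)|$, so $s=\mathcal O(|f'(x)|^{1/p})$. Hence $\lambda\le s(q'+1/M)=\mathcal O(|f'(x)|^{(p+1)/p})$, and (2.3) applies if $c$ is small.

Otherwise $x$ is at distance at least $M\lambda$ from all those intervals, while the arcs in AS.4 have length at most $cM\lambda$. Then $f$ is affine along these arcs, and (2.2) holds.

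After rescaling, the problem belongs to $\mathcal F(K,N)$ provided that $K\ge Cm\log M$ and $N\ge CmM^{(p+1)/p}$, where $C$ depends on $p$. Take $M=1+\lceil(N/K)^{p/(p+1)}\rceil$ and $m=\lfloor K/(C_p\log(2N))\rfloor$, with $C_p$ large. $\square$

## 4 The effect of noise

Suppose now that an evaluation also returns a number $\widehat f(x)$ with
$$|\widehat f(x)-f(x)|\le\xi.$$
The errors are otherwise arbitrary, and the derivatives remain exact. In the units (2.4), $\xi$ stands for the original error divided by $\delta$. The OFFO setting is $\xi=\infty$. Define
$$\rho=\min\big[\max[1,\xi],\;N/K\big]. \tag{4.1}$$
If $\xi>N/K$, we ignore the values and use SOFFO$p$. Otherwise $\xi\le\rho$, and we use the following method.

> **Algorithm 4.1: Scheduled method with noisy function values**
>
> **Step 0: Initialization.** Evaluate at $x_0$ and terminate if $\|g(x_0)\|\le1$. Set $k=0$.
>
> **Step 1: Single moves.** For each $r\in\{1,2,4,\dots\}$ with $r\le N$, perform a move of size $r$ from $x_k$. The end points are trial points.
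>
> **Step 2: Sweeps.** For $a=1,2,\dots$, perform the $(a,\rho)$-sweep from $x_k$, adding the end points of its moves to the trial points. Stop as soon as some trial point has $\widehat f\le\widehat f(x_k)-3\rho$.
>
> **Step 3: Update.** Let $x_{k+1}$ be a trial point with least $\widehat f$. Increase $k$ by one and go to Step 1.

**Theorem 4.1.** *Let $p\ge1$ and $\xi\in[0,\infty]$. On every problem in $\mathcal F(K,N)$, this strategy succeeds within*
$$\mathcal O\big(K\rho^{p/(p+1)}\log^3(2N)\big)$$
*evaluations. The implied constant is absolute.*

**Proof.** By Theorem 3.6 we may assume $\xi\le\rho$. Put $f_k=f(x_k)$, $b_k=\max[f_{\rm low},f_k-5\rho]$ and $m_k=\mu([b_k,f_k])$.

By Lemma 3.5, a sweep with $2^{a-1}\ge m_k+5$ reaches $b_k$. It then either terminates the run or passes the test in Step 2. Step 1 costs $\mathcal O(\log^2(2N))$ evaluations, so iteration $k$ costs
$$\mathcal O\big((m_k+1)\rho^{p/(p+1)}\log^3(2N)\big).$$
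Every completed iteration has $f_k-f_{k+1}\ge\rho$. Each level therefore belongs to at most six of the intervals $[b_k,f_k]$, and $\sum_km_k\le6K$.

It remains to count the iterations. Let $\widetilde w=\min[w,N]$, so that $\int dt/\widetilde w\le K+1$. Step 1 tries a size in $(\widetilde w(f_k)/2,\widetilde w(f_k)]$. By Lemma 3.2,
$$f_k-f_{k+1}\ge\widetilde w(f_k)/384-2\rho.$$
Together with $f_k-f_{k+1}\ge\rho$, this gives $f_k-f_{k+1}\ge\widetilde w(f_k)/1152$. Since $\widetilde w$ is 1-Lipschitz,
$$\int_{f_{k+1}}^{f_k}\frac{dt}{\widetilde w(t)}\ge\log\Big(1+\frac1{1152}\Big).$$
There are thus $\mathcal O(K)$ iterations. $\square$

When second derivatives are available, this bound is optimal up to logarithms at every noise level.

**Theorem 4.2.** *For each $p\ge2$ there are $c_p,C_p>0$ with the following property. Let $C_p\log(2N)\le K\le N$ and $\xi\in[0,\infty]$. For every randomized algorithm, there are a problem in $\mathcal F(K,N)$ of dimension at most $C_pK$ and a function $\widehat f$ with $|\widehat f-f|\le\xi$ such that, with probability at least $5/8$, the algorithm needs more than*
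$$c_p\,K\rho^{p/(p+1)}/\log(2N)$$
*evaluations.*

**Proof.** See the appendix. $\square$

The construction of Theorem 3.8 cannot give this result, since a random search finds one of its hidden increases, and then a stationary point, in $\mathcal O(M)$ evaluations. The appendix forces $m$ such searches in succession. The main difficulty is that a term switched on by a visible cutoff reveals its *value* through the derivative of the cutoff. We avoid this by placing the hidden increases on unbounded conical surfaces.

Theorems 4.1 and 4.2 prove the table of Section 1. Up to logarithms, and in the original units, the cost $K$ requires function values accurate to $\delta$. Values with errors above $\Delta/K$ are no better than none.

## 5 Conclusions and Perspectives

Function values are unnecessary for the global worst-case bound $N$, but are needed for its local version $K$. For $p=2$ and $L=\Delta=1$, discarding them raises the complexity from $\widetilde\Theta(K)$ to $\widetilde\Theta(K^{1/3}\epsilon^{-1})$, provided $K\ge C_2\log(2N)$. Randomization does not reduce this cost. Partial adaptation is nevertheless possible: a predetermined schedule improves polynomially on $\epsilon^{-3/2}$ whenever $K$ is polynomially smaller than $N$.

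Several questions remain open. The upper and lower bounds differ by at most four logarithmic factors. The proof of Theorem 4.2 uses valleys with quadratic sides, and so does not cover randomized or noisy methods when $p=1$. We have counted evaluations only, and have not studied the arithmetic cost of the model steps, inexact derivatives or second-order optimality.

## Appendix: Proof of Theorem 4.2

The objective has $m$ wells at decreasing levels. Each well drains into an infinite valley that runs in a hidden direction. The valley slopes gently outwards, but is interrupted by narrow upward steps. At each step, a side exit leads to a parallel valley, which returns to the next well. Only the steps reveal the direction of the exit.

Notation is local to this appendix, and constants depend only on $p$. Fix $m\ge1$ and a multiple $M$ of $8$ with $M\ge M_0$, where $M_0$ is a large constant multiple of $8$. Put $\epsilon=1/(2M)$ and $x_0=0$.

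### A.1 Functions of one and two variables

Fix $C^\infty$ functions with the following properties.

- $\sigma$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\alpha(y)=\sigma(y-3)$ and $\beta(y)=1-\sigma(y+\frac12)$.
- $\chi$ is convex, equal to $1-\tau$ for $\tau\le\frac12$ and to $0$ for $\tau\ge\frac32$.
- $P$ is nonincreasing, constant on $(-\infty,-2]$ and zero on $[\frac72,\infty)$, with $P'=-2$ on $[-1,3]$.
- $b$ has values in $[0,1]$, is supported in $[2,5]$, and equals $1$ on $[3,4]$.

Fix also three $C^p$ functions with Lipschitz $p$th derivatives.

- $q$ vanishes outside $[0,7]$. It equals $-\zeta^{p+1}$ on $[0,1]$ and $(7-\zeta)^{p+1}$ on $[6,7]$. On $[1,3]\cup[4,6]$ it satisfies $q'\le-1-|b'|\max P$.
- $U_0$ equals $t^2/2$ for $t\le1$ and $3-(3-t)_+^{p+1}$ for $t\ge2$, with $U_0'\ge\frac12$ on $[1,2]$.
- $V_0$ equals $t^2/2$ for $t\le-2$ and $-5+(3-t)_+^{p+1}$ for $t\ge2$, with $V_0'\le\min[t,-1]$ on $[-2,2]$.

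Let $\theta_l\in\{8,16,\dots,M\}$ for $l\in\mathbb Z$, and let $J$ be a positive integer fixed below. For $1\le j\le m$ and $k\ge0$, put
$$l_j=-(j-1)J-5,\qquad \zeta_{j,k}=t-3-\theta_{l_j}-kM,\qquad H_l=2+\frac{\theta_l-\theta_{l+1}}M.$$
Define
$$U(t)=U_0(t)+\sigma(t)\frac{t-3}M,\qquad b_j(t)=\sum_{k\ge0}b(\zeta_{j,k}),$$
$$V_j(t)=V_0(t)-\sigma(t)\frac{t-3}M+\sum_{k\ge0}\big[q(\zeta_{j,k})+H_{l_j+k}\,\sigma(\zeta_{j,k}-2)\big].$$
The intervals $\{t:0\le\zeta_{j,k}\le7\}$ are the *windows* of valley $j$. Telescoping gives
$$V_j=-5+k-\theta_{l_j+k}/M\quad\text{where }\zeta_{j,k}=0. \tag{A.1}$$
Hence $|V_j-U|\le C_0$ for a constant $C_0$ that does not depend on $J$.

Now choose $J$ large, and a $C^\infty$ function $W$ with
$$W(y)=\begin{cases}y^2/2,&y\le\frac12,\\ 1-(y-2)^2/2,&\frac32\le y\le\frac52,\\ -J+(y-7)^2/2,&y\ge\frac{13}2.\end{cases}$$
We require $\frac12\le W'\le1$ on $[\frac12,\frac32]$, $W'\le-\frac12$ on $[\frac52,\frac{13}2]$, and
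$$W'\le-1-(C_0+\max P)\max\alpha'\quad\text{on }[4,5]. \tag{A.2}$$
These choices imply
$$W'+P'\le-\tfrac12\quad\text{on }(-\infty,\tfrac{13}2]. \tag{A.3}$$
Finally, set
$$\phi_j(y,t)=W(y)+\alpha(y)U(t)+(1-\alpha(y))V_j(t)+b_j(t)P(y),$$
$$\Psi_j(y,t)=\phi_j(y,t)-W(y)-\tfrac12t^2(1-\sigma(t)).$$
Uniformly in all parameters, $\Psi_j$ is bounded below and its derivatives of degrees $1$ to $p$ are bounded and Lipschitz. It vanishes if $t\le-2$, and also if $y\ge5$ and $t\le1$. For $t\le1$ it satisfies $\partial_t\Psi_j\le0$.

### A.2 The objective

Write $x=(v_1,\dots,v_m,\widetilde v_1,\dots,\widetilde v_m)$, with blocks in $\mathbb R^d$. Given unit vectors $u_j,e_j\in\mathbb R^d$ and a large constant $R\ge16$, put
$$y_j=\beta(\|v_j\|/R)\,u_j^Tv_j,\qquad z_j=e_j^T\widetilde v_j.$$
The wells are created by
$$f_0(x)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+F(y),\qquad F(y)=\sum_jW(y_j)+E(y),$$
$$E(y)=\sum_jP(y_j)\Big(\prod_{k<j}\alpha(y_k)\Big)\Big(1-\prod_{k>j}\beta(y_k)\Big).$$
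For the valleys, define $r_j\ge0$ by
$$r_j^2=\sum_{k<j}\|v_k-7u_k\|^2+\sum_{k>j}\|v_k\|^2+\sum_k\|\widetilde v_k\|^2-z_j^2.$$
This is the distance to an affine subspace parametrized by $(v_j,z_j)$.

Let $h$ be smooth and nondecreasing, zero on $[0,\frac14]$ and equal to $r+h_0$ for $r\ge\frac12$. Here $h_0\ge4+2\sup|\partial_t\Psi_j|$ is a constant. With a large constant $A\ge100$, chosen after $R$ and $h$, put
$$t_j=z_j-h(r_j),\qquad \Gamma(z,r)=\tfrac12\sigma(z)\,z^2\chi(Ar^2/z^2),$$
where $\Gamma=0$ for $z\le1$. The objective and its noisy values are
$$f=f_0+\sum_j\big[\Psi_j(y_j,t_j)-\Gamma(z_j,r_j)\big], \tag{A.4}$$
$$\widehat f=f-\sum_j(1-\alpha(y_j))\,(V_j-U)(t_j). \tag{A.5}$$

Because $A$ is large, $t_j\ge0$ on the support of $\Gamma(z_j,r_j)$. The $j$th terms of both sums are therefore supported in the closed set
$$\mathcal C_j=\{t_j\ge-2\}\cap\{y_j\le5\text{ or }z_j\ge1\}.$$

**Lemma A.1.** *The sets $\mathcal C_j$ are disjoint. There are constants $C$ and $L$ such that $\|\nabla^2f_0\|\le C$, $\nabla^pf$ is $L$-Lipschitz, $f(0)-\inf f\le Cm$ and $|\widehat f-f|\le C$.*

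**Proof.** Suppose $x\in\mathcal C_j\cap\mathcal C_k$ with $j<k$. We have $r_j\ge|z_k|$ and $r_k\ge|z_j|$. If $r_j\ge\frac12$, then $z_j>r_j$, so $r_k>\frac12$ and $z_k>r_k$, which is impossible. The same argument excludes $r_k\ge\frac12$. But $r_k<\frac12$ gives $y_j>5$ and $z_j<1$, which contradicts $x\in\mathcal C_j$.

Next consider a product $\prod_k\varphi(y_k)$ with $\varphi\in\{\alpha,\beta\}$, and put $S=\sum_k(1-\varphi(y_k))$. Since $1-\varphi$ is nonnegative with bounded second derivative, $\varphi'^2\le C(1-\varphi)$. By the Leibniz and Cauchy–Schwarz rules, the $i$th derivative of the product along a unit vector is at most $C_i(1+\sqrt S)^ie^{i-S}$ in absolute value. This is bounded independently of the number of factors.

The terms of $E$ have disjoint supports, so $E$ and its derivatives up to degree $p+1$ are bounded. The same holds after composition with the blockwise map $x\mapsto y$. The rest of $f_0-\frac12\|x\|^2$ is a sum of functions of separate blocks, each bounded and with bounded derivatives. Hence the derivatives of $f_0$ of degrees $2$ to $p+1$ are bounded, and $|f_0-\frac12\|x\|^2|\le Cm$.

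The derivatives of $y_j$ and $t_j$ are bounded. The function $\Gamma$ is smooth in $(z,r^2)$, is supported where $z\ge1$ and $r\le z$, and is homogeneous of degree two for $z\ge2$. As a function of $x$, its derivatives of degrees $2$ to $p+1$ are thus bounded. Disjointness of the $\mathcal C_j$ now gives the Lipschitz bound and $|\widehat f-f|\le C_0$.

The gap bound follows from $\Gamma(z,r)\le z^2/2$, $\Psi_j\ge-C$ and $f(0)\le C$. $\square$

### A.3 Points with a small gradient

Let $\bar x=(7u_1,\dots,7u_m,0,\dots,0)$, and define
$$\mathcal R=\mathbb Z\cup\{\,l+i-(\theta_l+s)/M:\ l\in\mathbb Z,\ i\in\{0,1,2\},\ s\in\{0,7\}\,\}.$$
Every unit interval contains a bounded number of points of $\mathcal R$.

**Lemma A.2.** *There is a constant $G_0\in(0,\frac18)$ such that, if $G=\|g(x)\|\le G_0$, one of the following holds.*

*(i) $\|x-\bar x\|=G$ and $f(x)=-mJ+G^2/2$.*

*(ii) There are orthonormal affine coordinates $(X,z)$ and an open interval $I$ such that*
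$$f=Q(X)+Y(z)\quad\text{on }\{\|X\|\le2G_0,\ z\in I\},$$
*and $x$ has $\|X\|\le G$ and $z\in I$. Here $Q$ is a quadratic form whose Hessian has eigenvalues of modulus at least one. On a closed subinterval $I_0$, the function $Y$ is affine with slope $\pm1/M$, and its values at the finite ends of $I_0$ lie in $\mathcal R$. At points of $I$ at distance $s$ from $I_0$, $|Y'|=1/M+(p+1)s^p$.*

**Proof.** *Points outside every $\mathcal C_j$.* Near such a point $f=f_0$, and
$$\nabla_{v_k}f=v_k+(\partial_kF-y_k)\nabla y_k.$$
The last term is bounded independently of $R$. For large $R$, the bound $G\le1$ forces $\|v_k\|<R/2$, so that $y_k=u_k^Tv_k$ locally. Then $f$ is $F(y)$ plus half the squared norm of the remaining coordinates, and $\|\nabla F(y)\|\le G$.

By the choice of $W$, and in particular (A.2), no $y_k$ lies in $[\frac52,\frac{13}2]$. If all $y_k$ exceed $\frac{13}2$, then $E$ vanishes locally and (i) holds.

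Otherwise let $j$ be the first index with $y_j<\frac52$. Locally
$$E=P(y_j)\Big(1-\prod_{k>j}\beta(y_k)\Big).$$
For $k>j$ we have $\partial_kE\ge0$, so $y_k\notin[\frac12,\frac32]$. The product is therefore locally $0$ or $1$, and (A.3) excludes $0$. Thus $E=0$ locally, and $x$ is within distance $G$ of a point with $r_j=z_j=0$ and $v_j\in\{0,2u_j\}$. This puts $x$ in $\mathcal C_j$, a contradiction.

*Points of $\mathcal C_j$ with $r_j\ge\frac14$.* Drop the index $j$ from $r,z,t,y$. Let $\partial_r$ be the radial derivative at fixed $(v_j,z)$. For $r\le\frac12$,
$$f_0=-(j-1)J+\tfrac12r^2+\tfrac12z^2+\tfrac12(\|v_j\|^2-y^2)+W(y). \tag{A.6}$$
The gradient of $f_0$ normal to the subspace $\{r=0\}$ thus vanishes on that subspace. The Hessian bound then gives $|\partial_rf_0|\le Cr$ for all $r$, with $C$ independent of $A$.

Put $\tau=Ar^2/z^2$ and $\nu=-\chi'(\tau)$ if $z>2$. Otherwise $\Gamma$ vanishes locally, and we put $\nu=0$. Convexity gives $\chi(\tau)-\tau\chi'(\tau)\le\frac32\nu$. Hence
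$$\partial_rf=\partial_rf_0+A\nu r-h'(r)\,\partial_t\Psi_j,$$
$$\partial_zf\ge z\big(1-\tfrac32\nu\big)+\partial_t\Psi_j\qquad(z\ge0).$$
There are four cases.

- If $\nu\ge\frac13$, then $\partial_rf\ge1$, because $A$ is large.
- If $\nu<\frac13$ and $r\ge\frac12$, then $z\ge h_0-2$, so $\partial_zf\ge1$.
- If $\nu<\frac13$, $r<\frac12$ and $\partial_t\Psi_j>0$, then $z\ge t>1$, so $\partial_zf\ge\frac12$.
- If $r<\frac12$ and $\partial_t\Psi_j\le0$, then $\partial_rf\ge r\ge\frac14$.

Each case contradicts $G\le G_0$.

*Points of $\mathcal C_j$ with $r<\frac14$.* Here $t=z$ and $\partial_rf\ge r$, so $r\le G$. Take $2G_0<(2A)^{-1/2}$. On the part of $\mathcal C_j$ where $r\le2G_0$, (A.4) and (A.6) give
$$f=-(j-1)J+\tfrac12\big(1+A\sigma(z)\big)r^2+\tfrac12(\|v_j\|^2-y^2)+\phi_j(y,z), \tag{A.7}$$
and this formula also holds near $x$. Since $\partial_y\phi_j-y$ is bounded, the choice of $R$ again forces $y=u_j^Tv_j$ locally. For small $G_0$ it follows that $\|\nabla\phi_j\|\le G+CAG^2<\frac14$. By (A.2), $y\notin[\frac52,\frac{13}2]$.

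Suppose $y>\frac{13}2$. Then $\phi_j=W+U$, and $z\ge1$ because $x\in\mathcal C_j$. Since $U'\ge\frac14$ on $[1,2]$, we have $z>2$. Take $\bar y=7$, $I=(2,\infty)$ and $Y=-jJ+U$.

Suppose $y<\frac52$. Then $\phi_j=W+V_j+b_jP$. Since $V_j'\le-\frac12$ on $(-\infty,2]$, again $z>2$. The choice of $q$ excludes $\zeta_{j,k}\in[1,3]\cup[4,6]$, and (A.3) excludes $\zeta_{j,k}\in[3,4]$. Let $I$ be the component containing $z$ of what remains of $(2,\infty)$. On $I$ we have $b_j=0$, so $y$ is within $G$ of some $\bar y\in\{0,2\}$. Take $Y=-(j-1)J+W(\bar y)+V_j$.

In both cases, let $X$ consist of $v_j-\bar yu_j$ and the coordinates measured by $r$. Then (A.7) has the form required in (ii), with eigenvalues in $\{-1,1,A+1\}$. The statements about $Y$ follow from its definition and (A.1). $\square$

Take $M_0$ so large that $\epsilon\le G_0$. In case (ii), $G\ge1/M>\epsilon$. Therefore
$$\|g(x)\|\le\epsilon\quad\Longrightarrow\quad y_m>6. \tag{A.8}$$

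**Lemma A.3.** *AS.4 holds with $K=Cm\log M$.*

**Proof.** Take $f_{\rm low}=\inf f$, and define $w$ by (3.2) with the present $\mathcal R$ and a small constant $c$. Each point of $\mathcal R$ contributes $\mathcal O(\log M)$ to (2.1), which gives the stated $K$.

Let $G=\|g(x)\|>\epsilon$ and $\lambda=\operatorname{dist}(f(x),\mathcal R)\le1$. Put $C_*=G_0^{-(p+1)/p}>4$. If $c$ is small, (2.3) settles every case except
$$w(f(x))=c\lambda\quad\text{and}\quad\lambda>C_*G^{(p+1)/p}.$$
In this case $G<G_0$, so Lemma A.2 applies.

Alternative (i) would give $\lambda\le G^2/2$, so (ii) holds, and $|Q(X)|\le G^2/2$. If $z$ were at distance $s>0$ from $I_0$, we would have $s\le G^{1/p}$ and $\lambda\le sG+G^2/2\le2G^{(p+1)/p}$. Hence $z\in I_0$. Since $|Q(X)|\le\lambda/2$, the distance from $z$ to the ends of $I_0$ is at least $M\lambda/2$.

An arc in AS.4 has length at most $c\lambda/G\le cM\lambda$, so its $z$-coordinate stays in the interior of $I_0$. To reach $\|X\|=2G_0$, it would have to travel a distance at least $G_0$ through points where $\|g\|\ge G_0$. This would lower $f$ by at least $G_0^2/2>c\lambda$, which is not allowed.

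Thus $f$ is a quadratic polynomial near the whole arc. Since $p\ge2$, $\nabla^pf$ is constant along the arc, and (2.2) holds. $\square$

### A.4 The cost of the search

Draw the $u_j$ and $e_j$ uniformly from the unit sphere and the $\theta_l$ uniformly from $\{8,16,\dots,M\}$, all independently.

**Lemma A.4.** *Let $d=\lceil C\log(mM)\rceil$ with $C$ large. With probability at least $5/8$, an algorithm that receives $\widehat f$ and the derivatives of $f$ does not succeed within $mM/128$ evaluations. With at least the same probability, an algorithm that receives exact values does not succeed within $m$ evaluations.*

**Proof.** Fix the algorithm's random seed. We simulate its run in stages $i=1,\dots,m$. During stage $i$, the *disclosed data* are
$$u_1,\dots,u_{i-1},\qquad e_1,\dots,e_i,\qquad \theta_l\ \ (l>l_i).$$
They determine $r_i$, $z_i$ and $t_i$, and all terms with $j<i$ in the sums of (A.4) and (A.5).

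Call a query *typical* if
$$y_k<\tfrac12\ \ (k\ge i),\qquad z_k\le\|\widetilde v_k-z_ke_k\|\ \ (k>i).$$
At a typical query and for $k>i$, we have $r_k\ge\|v_{k-1}-7u_{k-1}\|\ge\frac12$ and $r_k\ge z_k$. Hence $t_k\le-h_0<-2$. Near the query, we may therefore delete the terms with $j>i$ from (A.4) and (A.5). For $k\ge i$, we may also replace $W(y_k)-y_k^2/2$, $\alpha(y_k)$ and $\beta(y_k)$ by $0$, $0$ and $1$. The simulation always answers with these simplified formulas, so it agrees with the true run as long as the queries are typical.

The only undisclosed part of the simplified $f$ is $V_i(t_i)+b_i(t_i)P(y_i)$. Call a query a *hit* if $t_i$ lies in a window of valley $i$.

- If the query is not a hit, then locally $b_i=0$ and $V_i$ is a known function plus a constant. The constant affects no derivative and cancels in (A.5). The answer is thus determined by the disclosed data.
- If the query is a hit, we disclose the data of stage $i+1$ (everything, if $i=m$). These determine the answer, and stage $i$ ends.

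In the simulation, the undisclosed vectors are independent of the current query. A uniform unit vector $u$ satisfies $\Pr(u^Tv\ge s\|v\|)\le e^{-ds^2/2}$ for $v\ne0$ and $0\le s<1$ [20, Lemma 2.2]. Now $y_k\ge\frac12$ requires $u_k^Tv_k\ge\|v_k\|/(3R)$. A failure of the second condition of typicality requires $z_k>\|\widetilde v_k\|/\sqrt2$. By a union bound, all queries made during the $m$ stages, among the first $mM$, are typical with probability at least $7/8$.

At the start of stage $i$, the offset $\theta_{l_i}$ is uniform on $M/8$ values, and different values have disjoint windows. Until a hit occurs, the answers do not depend on it. The stage therefore ends within $M/64$ queries with conditional probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $m/2$ stages end this quickly. Completing all the stages then takes more than $mM/128$ queries.

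A typical query in any stage has $y_m<\frac12$, so it fails by (A.8). This proves the first statement. For the second, return the simplified $f$ instead of $\widehat f$, and end a stage after every query. $\square$

### A.5 Choice of the parameters

Rescale the problem as in (2.4). By Lemmas A.1 and A.3, there is a constant $C_1\ge1$ such that:

- the gap is at most $C_1mM^{(p+1)/p}$;
- the integral (2.1) is at most $C_1m\log M$;
- the error in $\widehat f$ is at most $C_1M^{(p+1)/p}$.

Let $m=\lfloor K/(C_p\log(2N))\rfloor$, with $C_p$ large.

If $\rho\ge C_1M_0^{(p+1)/p}$, let $M$ be the largest multiple of $8$ with $C_1M^{(p+1)/p}\le\rho$. By (4.1), the problem lies in $\mathcal F(K,N)$ and its error is at most $\xi$. The first statement of Lemma A.4 gives the required bound.

Otherwise $\rho$ is bounded by a constant. Take $M=M_0$ and exact values. The problem again lies in $\mathcal F(K,N)$, and the second statement of Lemma A.4 gives the bound.

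In both cases the dimension is $2md=\mathcal O(K)$. Averaging over the random data yields a single problem on which the algorithm fails with probability at least $5/8$. $\square$
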